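# Negligible sets of times in necessary conditions for multiobjective optimal control with free end-times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics are only measurable in time, the transversality conditions at free end-times are expressed by essential values of the Hamiltonian, which disregard null sets of times. We ask which other sets may be disregarded. We consider multiobjective problems with closed regular preferences, closed endpoint constraints, and nonconvex sub-Lipschitzian differential inclusions that are bounded and Lipschitz near the end-times. A measurable set can be disregarded in all such problems if and only if it is null near one end-time and has zero lower density on each side of the other. For convex, integrably bounded velocity sets and preferences such as the scalar and Pareto orders, sets of positive measure can be disregarded at both end-times, provided they have gaps and small density at common scales. For one-sided trains of short pulses this condition is also necessary.

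**Keywords:** multiobjective optimal control, free end-time, essential value, preference, differential inclusion, lower density.

## 1 Introduction

This paper concerns the conditions satisfied by the optimal end-times of a control system that depends measurably on time. Given a preference $\prec$ in $R^m$, we consider the problem

$$\text{(P)}\qquad \text{Minimize } g(a,x(a),b,x(b))$$

over intervals $[a,b]$ and arcs $x\in W^{1,1}([a,b],R^n)$ such that

$$\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (a,x(a),b,x(b))\in C .$$

Arcs are extended to $R$ by constants. A feasible process $([a_*,b_*],x_*)$ is a *local minimizer* if no feasible process, with endpoints close to its endpoints and derivative close to $\dot x_*$ in $L^1(R)$, has a preferred cost. We always assume $a_*<b_*$.

Put $H(t,x,p)=\sup\{\langle p,v\rangle: v\in F(t,x)\}$. For continuous data, the multipliers $\xi,\eta$ of the end-times equal the values of $H$ at $a_*$ and $b_*$. For measurable data, Clarke, Loewen and Vinter [6] and Clarke and Vinter [7] replaced these equalities by

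$$\xi\in \operatorname*{ess}_{t\to a_*}H(t,x_*(a_*),p(a_*)),\qquad \eta\in \operatorname*{ess}_{t\to b_*}H(t,x_*(b_*),p(b_*)).\tag{1}$$

Here ess denotes the interval between the essential lower and upper limits. Vinter and Zheng [13] treated unbounded nonconvex inclusions; see also [12, Chapter 8]. Kien, Wong and Yao [9] obtained (1) for regular preferences, following the fixed-time results of Zhu [14] and of Bellaassali and Jourani [2]. In the scalar case, Bettiol and Vinter [4, Chapter 9] sharpened (1) by means of sub- and super-essential values, and these have recently been used for sweeping processes [3].

All these conditions ignore null sets of times. However, a set of positive measure accumulating at an end-time can make them uninformative, however sparse it is. This raises a question: *which sets $E$ may be deleted before the essential values in (1) are computed?* We call such sets negligible. Under the hypotheses of Section 2 we prove the following.

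* A measurable set is negligible for all problems with closed regular preferences if and only if it is null near one end-time and has zero lower density on each side of the other (Theorem 5.3). The multiplier can be chosen to satisfy the sub- and super-essential value conditions as well (Theorem 4.1).
* Suppose that $F$ is convex-valued and integrably bounded, and that the preference is invariant along an improving direction, as the scalar and Pareto orders are. Then one may delete sets of positive measure at both ends, if they have common *clearing scales* (Theorem 4.4).
* In this second class of problems, common clearing scales are also necessary when the sets are one-sided trains of short pulses (Theorem 5.4). Neither train alone decides the matter, and no positive bound on their measure is sufficient (Example 5.5).

Thus the answer depends on the class of preferences when both ends are involved, although it does not for one end.

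We use Ekeland's principle and an alternative between metric regularity and degenerate multipliers, as in Ioffe's scheme [8] and in [2, 9]. To this we add a straight terminal segment of signed length $s$. Optimality prevents $s$ from vanishing, and this allows us to push an end-time through $E$. Our counterexamples are related in spirit to those of Bressan [5] and Sussmann [11], who showed that approximation at a point and nonsmooth normal cones need not be compatible.

Section 2 contains the hypotheses and known tools. Section 3 studies the problem with the added segment. The necessary conditions are proved in Section 4 and their converses in Section 5.

## 2 Preliminaries and auxiliary results

We write $B$ for the closed unit ball, $|E|$ for Lebesgue measure, $N_A$ for the limiting normal cone and $\partial$ for the limiting subdifferential [10].

Put $\mathcal L[r]=\{r':r'\prec r\}$, with closure $\overline{\mathcal L}[r]$. As in [9, 14], the preference is *closed* if $r\in\overline{\mathcal L}[r]$ for all $r$, and $r\prec r'$ implies $\overline{\mathcal L}[r]\subset\mathcal L[r']$. It is *regular* at $r_*$ if

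$$\operatorname*{Limsup}_{r,\theta\to r_*}N_{\overline{\mathcal L}[r]}(\theta)\subset N_{\overline{\mathcal L}[r_*]}(r_*).$$

Fix a local minimizer, and put $e_*=(a_*,x_*(a_*),b_*,x_*(b_*))$ and $r_*=g(e_*)$. Our hypotheses involve numbers $\delta,c_F>0$, $\beta\ge0$ and an integrable function $k_F$.

**(H1)** $g$ is Lipschitz near $e_*$, $C$ is closed, and $\prec$ is closed and regular at $r_*$.

**(H2)** $F$ is $\mathcal L\times\mathcal B$ measurable with nonempty values, and $\operatorname{Gph}F(t,\cdot)$ is closed.

**(H3)** For a.e. $t\in[a_*,b_*]$, all $N\ge0$ and all $x,x'\in x_*(t)+\delta B$,
$$F(t,x')\cap(\dot x_*(t)+NB)\subset F(t,x)+(k_F(t)+\beta N)|x-x'|B .$$

**(H4)** For $t_*\in\{a_*,b_*\}$, a.e. $t\in[t_*-\delta,t_*+\delta]$ and all $x,x'\in x_*(t_*)+\delta B$,
$$F(t,x)\subset c_FB,\qquad F(t,x')\subset F(t,x)+c_F|x-x'|B .$$

These are the hypotheses of [9], except that (H4) is imposed on both sides of each end-time.

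A *multiplier* is a quadruple $(w,p,\xi,\eta)$, with $w\in N_{\overline{\mathcal L}[r_*]}(r_*)$, $p\in W^{1,1}([a_*,b_*],R^n)$ and $\xi,\eta\in R$, such that

(i) $(w,p)\neq0$;

(ii) $\dot p(t)\in\operatorname{co}\{\alpha:(\alpha,p(t))\in N_{\operatorname{Gph}F(t,\cdot)}(x_*(t),\dot x_*(t))\}$ a.e.;

(iii) $(-\xi,p(a_*),\eta,-p(b_*))\in\partial\langle w,g\rangle(e_*)+N_C(e_*)$;

(iv) $\langle p(t),\dot x_*(t)\rangle=H(t,x_*(t),p(t))$ a.e.

The usual cost multiplier $\lambda$ has been absorbed in $w$.

For a measurable set $E\subset R$, define

$$\operatorname*{ess}_{t\to t_*}{}^{\!E}\,\varphi(t)=\Big[\lim_{\sigma\downarrow0}\operatorname*{ess\,inf}_{|t-t_*|<\sigma,\ t\notin E}\varphi(t),\ \ \lim_{\sigma\downarrow0}\operatorname*{ess\,sup}_{|t-t_*|<\sigma,\ t\notin E}\varphi(t)\Big].$$

This set is empty if $E$ has full measure near $t_*$. The condition we study is

$$(\mathrm v_E)\qquad \xi\in \operatorname*{ess}_{t\to a_*}{}^{\!E}\,H(t,x_*(a_*),p(a_*)),\qquad \eta\in \operatorname*{ess}_{t\to b_*}{}^{\!E}\,H(t,x_*(b_*),p(b_*)).$$

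**Definition 2.1** Fix $a_*<b_*$. The set $E$ is *negligible* for a class of problems if every local minimizer with end-times $a_*,b_*$ in that class has a multiplier satisfying $(\mathrm v_E)$. The set $E$ is *null near* $t_*$ if it meets some neighborhood of $t_*$ in a null set. It is *thin* at $t_*$ if

$$\liminf_{\sigma\downarrow0}\frac{|E\cap[t_*-\sigma,t_*]|}{\sigma}=\liminf_{\sigma\downarrow0}\frac{|E\cap[t_*,t_*+\sigma]|}{\sigma}=0 .$$

We need the following fixed-time result.

**Theorem 2.2** ([12, Theorem 7.4.1]) *Let $\bar x$ be a $W^{1,1}$ local minimizer of a locally Lipschitz scalar cost $l(x(a),x(b))$ over the trajectories of $F$ on a fixed interval $[a,b]$. Assume (H2) and (H3) along $\bar x$. Then there are $\lambda\ge0$ and an arc $p$, not both zero, satisfying (ii) and (iv) along $\bar x$, with $(p(a),-p(b))\in\lambda\partial l(\bar x(a),\bar x(b))$.*

Let $f$ be lower semicontinuous and bounded below on a complete metric space with metric $D$. Given $z_0$ and $\epsilon>0$, Ekeland's principle provides a point $\bar z$ that minimizes $f+\epsilon D(\cdot,\bar z)$ and satisfies $\epsilon D(\bar z,z_0)\le f(z_0)-\inf f$. We call it an *$\epsilon$-Ekeland point issued from $z_0$*.

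Suppose that $f$ contains a term $\Psi\circ \mathcal R$, with $\mathcal R$ Lipschitz and $\Psi$ differentiable at $\mathcal R(\bar z)$. Then $\bar z$ remains a local minimizer when this term is replaced by $\langle\nabla\Psi(\mathcal R(\bar z)),\mathcal R\rangle$ and $\epsilon$ is increased by any positive amount. We refer to this as *linearization*.

Finally, the substitution $F(t,x)\mapsto-F(-t,x)$, $x(t)\mapsto x(-t)$, $p(t)\mapsto-p(-t)$, $E\mapsto -E$ exchanges the two ends, and exchanges $\xi$ with $\eta$. It preserves all hypotheses and conclusions. We refer to it as *time reversal*.

## 3 A problem with a fictitious terminal segment

Throughout this section (H1)–(H4) hold and $E$ is thin at $b_*$. We denote by $S$ the closed set of points near which $E$ is not null.

Consider quadruples $z=([a,b],x,q,\theta)$, where $x$ is a trajectory of $F$ on $[a,b]$, $q\in C$ and $\theta\in R^m$. Write $a(z),b(z)$ for the end-times and $e(z)=(a,x(a),b,x(b))$. Put $z_*=([a_*,b_*],x_*,e_*,r_*)$ and

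$$D(z,z')=|e(z)-e(z')|+\|\dot x-\dot x'\|_{L^1(R)}+|q-q'|+|\theta-\theta'| .$$

Fix a small $\delta_0>0$. For $r\prec r_*$, let $Z_r$ be the complete metric space of all $z$ with $D(z,z_*)\le\delta_0$ and $\theta\in\overline{\mathcal L}[r]$. The residual

$$\mathcal R(z)=(e(z)-q,\ g(q)-\theta)$$

is Lipschitz on $Z_r$, uniformly in $r$. Since $\prec$ is closed and $x_*$ is a local minimizer,

$$\mathcal R(z)\ne0\quad\text{for all } z\in Z_r .\tag{2}$$

We write dual vectors as $\nu=(-\xi,p_0,\eta,-p_1,w)$. Let $M$ be the set of limits of sequences $\nu_k$ with the following property. There are $r_k\prec r_*$ and $z_k\in Z_{r_k}$, with $r_k\to r_*$ and $z_k\to z_*$, and $\epsilon_k\to0$, such that $z_k$ is a local minimizer of

$$\langle\nu_k,\mathcal R(\cdot)\rangle+\epsilon_kD(\cdot,z_k)\tag{3}$$

among the elements of $Z_{r_k}$ with the same end-times.

Let $M_a\subset M$ be defined in the same way, with two further requirements: $a(z_k)\notin S$, and $z_k$ is a local minimizer of (3) when only the right end-time is kept fixed.

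**Lemma 3.1** *If $\nu\in M$, then $w\in N_{\overline{\mathcal L}[r_*]}(r_*)$, and (ii)–(iv) hold for an arc $p$ with $p(a_*)=p_0$ and $p(b_*)=p_1$.*

**Proof.** Write $z_k=([a_k,b_k],x_k,q_k,\theta_k)$. Varying $\theta$ in (3) gives $w_k\in N_{\overline{\mathcal L}[r_k]}(\theta_k)+\epsilon_kB$, and regularity yields the first assertion. Varying $q$ gives

$$(-\xi,p_0,\eta,-p_1)\in\partial\langle w,g\rangle(q_k)+N_C(q_k)+o(1)B,$$

which becomes (iii) in the limit.

To vary $x$, introduce a state $y$ with $\dot y=|\dot x-\dot x_k(t)|$, so that the $L^1$ term in (3) equals $\epsilon_k(y(b_k)-y(a_k))$. Put $k_F=c_F$ outside $[a_*,b_*]$. The augmented inclusion satisfies (H3) along $(x_k,0)$, with data $2(k_F+\beta|\dot x_k-\dot x_*|)$ and $2\beta$.

Apply Theorem 2.2. The costate of $y$ is the constant $-\lambda_k\epsilon_k$. By the sum rule, the costate $\pi_k$ of $x$ satisfies a.e.

$$\dot\pi_k\in\operatorname{co}\{\alpha:(\alpha,\pi_k)\in N_{\operatorname{Gph}F(t,\cdot)}(x_k,\dot x_k)+\{0\}\times\lambda_k\epsilon_kB\},\tag{4}$$

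$$\langle\pi_k,v-\dot x_k\rangle\le\lambda_k\epsilon_k|v-\dot x_k|\quad\text{for all } v\in F(t,x_k).\tag{5}$$

Moreover, $(\pi_k(a_k),\pi_k(b_k))=\lambda_k((p_0,p_1)+o(1))$. By (H3) and (4),

$$|\dot\pi_k|\le(k_F+\beta+\beta|\dot x_k-\dot x_*|)(|\pi_k|+\lambda_k\epsilon_k).$$

Gronwall's inequality excludes $\lambda_k=0$, so we take $\lambda_k=1$. Then the $\pi_k$ are uniformly bounded and the $\dot\pi_k$ are uniformly integrable. Along a subsequence, $\pi_k\to p$ uniformly, $\dot\pi_k\to\dot p$ weakly in $L^1$, and $\dot x_k\to\dot x_*$ a.e.

For a.e. $t$, the sets in braces in (4) are uniformly bounded, and their upper limit lies in the compact set in braces in (ii). Mazur's lemma therefore gives (ii). By (H3), each $v\in F(t,x_*(t))$ is a limit of points of $F(t,x_k(t))$, so (5) gives (iv). $\square$

Define

$$\chi_a(t,\nu)=H(t,x_*(a_*),p_0)-\xi,\qquad \chi_b(t,\nu)=\eta-H(t,x_*(b_*),p_1).$$

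Near the respective end-times, these functions are essentially bounded in $t$ and uniformly Lipschitz in $\nu$. Let $I_a(\nu)$ and $I_b(\nu)$ be their $\operatorname{ess}^E$ values at $a_*$ and $b_*$. Lemma 3.1 shows that

$$\text{every nonzero }\nu\in M\text{ with }0\in I_a(\nu)\cap I_b(\nu)\text{ yields a multiplier satisfying }(\mathrm v_E).\tag{6}$$

Indeed, $(w,p)=0$ would force $\xi=\eta=0$, and hence $\nu=0$.

**Lemma 3.2** *There is a constant $K_0$ with the following property. For $z\in Z_r$ near $z_*$, any $\nu$ and any small real $\tau$, there is $z'\in Z_r$ with $a(z')=a(z)$, $b(z')=b(z)+\tau$, $D(z,z')\le K_0|\tau|$ and*

$$\langle\nu,\mathcal R(z')-\mathcal R(z)\rangle\le\int_{b(z)}^{b(z)+\tau}\chi_b(t,\nu)\,dt+K_0|\nu||\tau|\,(D(z,z_*)+|\tau|).$$

*The same holds with $a$ and $b$ interchanged.*

**Proof.** Keep $q$ and $\theta$ fixed. The left side then equals $\eta\tau-\langle p_1,x'(b+\tau)-x(b)\rangle$. If $\tau<0$, restrict $x$ to $[a,b+\tau]$ and use

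$$\langle p_1,\dot x(t)\rangle\le H(t,x_*(b_*),p_1)+c_F|p_1||x(t)-x_*(b_*)| .$$

If $\tau>0$, choose a measurable $\bar v(t)\in F(t,x_*(b_*))$ that maximizes $\langle p_1,\cdot\rangle$. By (H4) and Filippov's existence theorem [12, Chapter 2], $x$ extends to a trajectory $x'$ with

$$\int_b^{b+\tau}|\dot x'-\bar v|\,dt=O\big(\tau(D(z,z_*)+\tau)\big).$$

This proves the estimate at the right end. The left end follows by time reversal. $\square$

We record two consequences. First, let $\nu\in M_a$. By (3) and Lemma 3.2, for some $\epsilon_k'\to0$ the function

$$t\mapsto\int_{a_k}^t\chi_a(\tau,\nu)\,d\tau+\epsilon_k'|t-a_k|$$

has a local minimum at $a_k$. Since $E$ is null near $a_k$, we obtain

$$0\in I_a(\nu),\qquad 0\in\partial\Big(\int_{a_*}^{\,\cdot}\chi_a(\tau,\nu)\,d\tau\Big)(a_*)\qquad(\nu\in M_a).\tag{7}$$

Second, use thinness to choose $\tau_k\downarrow0$ such that $|E\cap[b_*-\tau_k,b_*]|=o(\tau_k)$ and the limit

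$$v=\lim_k\,(x_*(b_*)-x_*(b_*-\tau_k))/\tau_k$$

exists. Put $u=(0,0,1,v,0)$. By (iv) and (H4),

$$\langle\nu,u\rangle=\lim_k\frac1{\tau_k}\int_{b_*-\tau_k}^{b_*}\chi_b(t,\nu)\,dt\in I_b(\nu)\qquad(\nu\in M).\tag{8}$$

We now append to each trajectory a segment with velocity $v$ and signed duration $s$. Give $Z_r\times R$ the metric $\hat D=D+|s-s'|$, and put

$$\Sigma_r=\{(z,s)\in Z_r\times R:\ \mathcal R(z)+su=0\}.$$

By (2), $s\neq0$ on $\Sigma_r$. The next two results assume that

$$\langle\nu,u\rangle\ne0\quad\text{for every nonzero }\nu\in M_a.\tag{9}$$

**Lemma 3.3** *Under (9), there is $\kappa\ge1$ with the following property. Let $(z,s)\in Z_r\times R$ and $\rho=|\mathcal R(z)+su|$ satisfy*

$$|r-r_*|+D(z,z_*)+|s|\le1/\kappa,\qquad\kappa\rho<\operatorname{dist}(a(z),S).$$

*Then $\Sigma_r$ has a point with the same right end-time within distance $\kappa\rho$ of $(z,s)$.*

**Proof.** Otherwise there are counterexamples $r_k,z_k,s_k,\rho_k$ with $\kappa=k$, and $0<\rho_k\to0$. Put $\mu_k=\min\{k,\rho_k^{-1/2}\}$. With the right end-time fixed, take a $1/\mu_k$-Ekeland point of $|\mathcal R(z)+su|$ issued from $(z_k,s_k)$.

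This point lies within $\mu_k\rho_k\le\min\{k\rho_k,\sqrt{\rho_k}\}$ of $(z_k,s_k)$. Hence it is not in $\Sigma_{r_k}$, its left end-time is not in $S$, and it tends to $(z_*,0)$. Linearization gives unit vectors $\nu_k$ as in the definition of $M_a$, and varying $s$ gives $|\langle\nu_k,u\rangle|\le2/\mu_k$. Any cluster point of $\nu_k$ contradicts (9). $\square$

**Theorem 3.4** *Assume (9), and let $\varsigma\in\{-1,1\}$. Suppose that $r_k\to r_*$, $(z_k,s_k)\in\Sigma_{r_k}$, $z_k\to z_*$, $0<d_k\to0$ and*

$$0<\varsigma s_k=o(d_k),\qquad\operatorname{dist}(a(z_k),S)\ge d_k .$$

*Let $J_k$ be the closed interval between $b(z_k)$ and $b(z_k)+\varsigma d_k$. Let $E_k\subset J_k$ be measurable, with $|E_k|=o(d_k)$. Then some $\nu\in M_a$ satisfies*

$$\varsigma\langle\nu,u\rangle=-1,\qquad\limsup_k\ \operatorname*{ess\,sup}_{t\in J_k\setminus E_k}\varsigma\chi_b(t,\nu)\ge0 .$$

**Proof.** *Step 1.* Choose $\epsilon_k\downarrow0$ so slowly that $|s_k|/\epsilon_k+|E_k|/\epsilon_k^2=o(d_k)$. Let $\psi_k(t)$ be the measure of the part of $E_k$ between $b(z_k)$ and $t$. Consider

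$$f_k(z,s)=\varsigma s-\psi_k(b(z))/\epsilon_k\quad\text{on}\quad X_k=\{(z,s)\in\Sigma_{r_k}:\varsigma s\ge0,\ b(z)\in J_k\}.$$

Let $P_k=(\bar z_k,\bar s_k)$ be an $\epsilon_k$-Ekeland point issued from $(z_k,s_k)$. It lies within $o(d_k)$ of $(z_k,s_k)$. So for large $k$ we have $a(\bar z_k)\notin S$, and $b(\bar z_k)$ is not the far end of $J_k$. By (2), $\varsigma\bar s_k>0$.

*Step 2.* Put $X_k'=\{(z,s)\in Z_{r_k}\times R:b(z)\in J_k\}$. Lemma 3.3 takes points of $X_k'$ near $P_k$ into $X_k$ without changing $\psi_k(b(z))$. Hence $P_k$ minimizes

$$f_k+\epsilon_k\hat D(\cdot,P_k)+2\kappa|\mathcal R(z)+su|$$

on a closed ball of $X_k'$.

Replace the last norm by $(|\mathcal R(z)+su|^2+\gamma^2)^{1/2}$, and take an $\epsilon_k$-Ekeland point $P_k'=(z_k',s_k')$ issued from $P_k$. It lies within $2\kappa\gamma/\epsilon_k$ of $P_k$. For small $\gamma>0$ it is interior to the ball and retains the properties of $P_k$ listed in Step 1. By linearization, $P_k'$ is a local minimizer on $X'_k$ of

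$$f_k+\langle\nu_k,\mathcal R(z)+su\rangle+3\epsilon_k\hat D(\cdot,P_k'),\qquad|\nu_k|\le2\kappa .$$

Along a subsequence, $\nu_k\to\nu\in M_a$. Varying $s$ gives $|\varsigma+\langle\nu_k,u\rangle|\le3\epsilon_k$, so $\varsigma\langle\nu,u\rangle=-1$.

*Step 3.* Use Lemma 3.2 to move $b(z_k')$ in the direction $\varsigma$ across a short interval $J\subset J_k$. Minimality gives

$$\int_J\big(\varsigma\chi_b(t,\nu)-\epsilon_k^{-1}\mathbf 1_{E_k}(t)\big)\,dt\ge-\epsilon_k'|J|,\qquad\epsilon_k'\to0 .$$

So the integrand is at least $-\epsilon_k'$ on a set of positive measure. Since $\chi_b$ is essentially bounded, for large $k$ almost all of this set lies outside $E_k$. $\square$

## 4 Necessary conditions for (P)

We first delete a set at one end. Put

$$\Phi_a(t)=\int_{a_*}^tH(\tau,x_*(a_*),p(a_*))\,d\tau,\qquad\Phi_b(t)=\int_{b_*}^tH(\tau,x_*(b_*),p(b_*))\,d\tau .$$

The sub- and super-essential value conditions of [4] can be written as follows (see [3, Section 1]):

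$$\xi\in\partial\Phi_a(a_*),\qquad\eta\in-\partial(-\Phi_b)(b_*).\tag{10}$$

**Theorem 4.1** *Let $([a_*,b_*],x_*)$ be a local minimizer satisfying (H1)–(H4). If $E$ is null near one end-time and thin at the other, then there is a multiplier satisfying both $(\mathrm v_E)$ and (10).*

**Proof.** By time reversal we may assume that $E$ is null near $a_*$. We distinguish two cases.

*Case (a): (9) fails.* Take a nonzero $\nu\in M_a$ with $\langle\nu,u\rangle=0$. Then $0\in I_b(\nu)$ by (8).

*Case (b): (9) holds.* Choose $d_k\downarrow0$ with $|E\cap[b_*,b_*+d_k]|=o(d_k)$. Pass to a subsequence of $(\tau_k)$ so that $\tau_k=o(d_k)$, and choose $r_k\prec r_*$ with $|r_k-r_*|=o(\tau_k)$.

The element $z=([a_*,b_*-\tau_k],x_*,e_*,r_k)$ of $Z_{r_k}$ satisfies $\mathcal R(z)+\tau_ku=o(\tau_k)$. Lemma 3.3 gives $(z_k,s_k)\in\Sigma_{r_k}$ with

$$z_k\to z_*,\qquad b(z_k)=b_*-\tau_k,\qquad s_k=\tau_k+o(\tau_k).$$

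Apply Theorem 3.4 with $\varsigma=1$ and $E_k=J_k\cap(E\cup(-\infty,b_*])$. We obtain $\nu\in M_a$ with

$$\langle\nu,u\rangle=-1,\qquad\operatorname*{ess\,lim\,sup}_{t\downarrow b_*,\ t\notin E}\chi_b(t,\nu)\ge0.\tag{11}$$

By (8) and (11), the interval $I_b(\nu)$ contains $0$.

In both cases, (6) and (7) give a multiplier satisfying $(\mathrm v_E)$ and the first part of (10). The second part of (10) says that $0\in\partial\Psi(b_*)$, where $\Psi(t)=\int_{b_*}^t\chi_b(\tau,\nu)\,d\tau$. Suppose this fails. Then, near $b_*$, the function $\Psi$ has no local minimum, and $|\Psi'|\ge\gamma>0$ wherever $\Psi'$ exists.

In Case (a), the absence of local minima makes $\Psi$ monotone on a left neighborhood of $b_*$. Thus $|\Psi(b_*-\tau_k)|\ge\gamma\tau_k$, contrary to (8).

In Case (b), (8) gives $\Psi(b_*-\tau_k)>\Psi(b_*)$ for large $k$. By (11), $\Psi'(t)\ge\gamma$ at points $t>b_*$ arbitrarily close to $b_*$. The minimum of $\Psi$ on $[b_*-\tau_k,t]$ is then attained in the interior, again a contradiction. $\square$

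The multiplier may depend on $E$, and a union of two thin sets need not be thin. Theorem 4.1 therefore provides a family of necessary conditions.

**Example 4.2** Let $a_*=-1$ and $b_*=0$. Let $E$ be the union of the sets $\{1/(k+1)!<|t|<1/k!\}$ over even $k\ge2$. Both $E$ and $[-\frac12,\frac12]\setminus E$ are thin at $0$.

Suppose that $F(t,x)=F_1(x)$ on $E$ and $F(t,x)=F_0(x)$ elsewhere, with Hamiltonians $H_1,H_0$. Condition (1) only places $\eta$ between $H_0$ and $H_1$. Theorem 4.1 requires one multiplier with $\eta=H_0$ and one with $\eta=H_1$.

For instance, minimize $x(b)-b/2$ subject to $\dot x=\mathbf 1_E(t)$, $a=-1$ and $x(a)=0$. Up to scaling, $p=-1$ and $\eta=-1/2$. The end-time $b=0$ satisfies (1) and (10), but Theorem 4.1 excludes it.

To delete sets at both ends we use two more hypotheses.

**(H5)** For a.e. $t\in[a_*,b_*]$ and all $x\in x_*(t)+\delta B$, the set $F(t,x)$ is convex and contained in $m_F(t)B$, where $m_F$ is integrable.

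**(H6)** There is a unit vector $\hat r$ such that $r_*-\zeta\hat r\prec r_*$ and $\mathcal L[r_*-\zeta\hat r]=\mathcal L[r_*]-\zeta\hat r$ for all $\zeta>0$.

The scalar, Pareto and weak Pareto orders satisfy (H6).

**Definition 4.3** A number $d\in(0,\epsilon]$ is an *$\epsilon$-clearing scale* of $E$ at $t_*$ if there is an interval $[t_-,t_+]\ni t_*$, of length at most $\epsilon$, such that

(a) $E$ meets $[t_--d,t_-]\cup[t_+,t_++d]$ in a null set;

(b) $|E\cap J|\le\epsilon d$ for every interval $J\subset[t_--d,t_++d]$ of length at most $d$.

We say that $E$ has *common clearing scales* if, for every $\epsilon>0$, some $d$ is an $\epsilon$-clearing scale at both $a_*$ and $b_*$.

**Theorem 4.4** *Let $([a_*,b_*],x_*)$ be a local minimizer satisfying (H1)–(H6). If $E$ has common clearing scales, then there is a multiplier satisfying $(\mathrm v_E)$.*

**Proof.** By (b), $E$ is thin at both end-times, so Section 3 applies at either end. Suppose that no multiplier satisfies $(\mathrm v_E)$. We shall improve the cost by a fixed amount while keeping the end-times between the gaps in (a).

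Call $z\in Z_r$ *$N$-close* if $|r-r_*|+D(z,z_*)\le1/N$.

*Step 1. For large $N$, there is no $N$-close $z$ and $d\in(0,1/N]$ with the following three properties: $|\mathcal R(z)|\le d/N$; one end-time of $z$ is at distance at least $d$ from $S$; and $E$ has measure at most $d/N$ in the $d$-neighborhood of the other.*

Otherwise there are such $z_k,d_k$ with $N\to\infty$. After passing to a subsequence and possibly reversing time, the first of these end-times is $a(z_k)$. Condition (9) holds by (6)–(8).

Lemma 3.3, applied to $(z_k,0)$, gives $(z_k',s_k)\in\Sigma_{r_k}$ within distance $o(d_k)$ and with the same right end-time. We may assume that the nonzero numbers $s_k$ have a common sign $\varsigma$. Apply Theorem 3.4 with $d_k/2$ in place of $d_k$ and with $E_k=E\cap J_k$. Together with (8), it gives a nonzero $\nu\in M_a$ with $0\in I_b(\nu)$. By (6) and (7), this contradicts our supposition.

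*Step 2. For large $N$ the following holds. Let $z\in Z_r$ be $N$-close, $0<\rho\le N^{-2}$ and $|\mathcal R(z)|\le2\rho$. Suppose that $E$ has measure at most $\rho/N$ in the $2N\rho$-neighborhood of each end-time of $z$. Then some $z'\in Z_r$ satisfies $D(z,z')\le N\rho$ and $|\mathcal R(z')|\le\rho$.*

Otherwise take counterexamples $z_k,\rho_k$ with $N=k\to\infty$. Let $\bar z_k$ be a $2/k$-Ekeland point of $|\mathcal R|$ issued from $z_k$. Then $D(z_k,\bar z_k)\le k\rho_k\to0$, and so $|\mathcal R(\bar z_k)|>\rho_k$. Along a subsequence, the vectors $\mathcal R(\bar z_k)/|\mathcal R(\bar z_k)|$ converge to a unit vector $\nu\in M$.

Fix $h\in(0,1)$. Use Lemma 3.2 to move either end-time $t_k$ of $\bar z_k$ by $\pm h\rho_k$. Ekeland's inequality, together with

$$|X+\Delta|\le|X|+\langle X/|X|,\Delta\rangle+|\Delta|^2/(2|X|),$$

gives

$$0\le\int_{t_k}^{t_k\pm h\rho_k}\chi(t,\nu)\,dt+K_1h^2\rho_k+o(\rho_k).$$

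Here $\chi$ is $\chi_a$ or $\chi_b$, and $K_1$ does not depend on $h$ or $k$. The set $E$ occupies only $o(\rho_k)$ of the interval of integration. Hence the corresponding interval $I(\nu)$ satisfies $\max I(\nu)\ge-K_1h$ and $\min I(\nu)\le K_1h$. Letting $h\to0$ gives $0\in I_a(\nu)\cap I_b(\nu)$. By (6), this contradicts our supposition.

*Step 3.* Fix $N>1/\delta_0$ as in Steps 1 and 2, and put $\zeta_0=1/(N(N+2))$. Let $\epsilon\le1/(6N^2)$, let $d$ be a common $\epsilon$-clearing scale, and put $\rho=d/(6N)$ and $r_j=r_*-j\rho\hat r$.

Starting from $z_0=z_*$, we construct $z_j\in Z_{r_j}$ for $1\le j\le\zeta_0/\rho$ such that

$$|\mathcal R(z_j)|\le\rho,\qquad D(z_j,z_*)\le(N+1)j\rho,$$

and each end-time of $z_j$ lies in the corresponding interval $[t_--d/3,t_++d/3]$.

Given $z_{j-1}$, replace its component $\theta$ by $\theta-\rho\hat r$. By (H6), the result is an $N$-close element of $Z_{r_j}$, and its residual has norm at most $2\rho$. Since $2N\rho=d/3$ and $\epsilon d\le\rho/N$, Step 2 applies. It gives $z_j$ satisfying the two displayed bounds, with end-times in $[t_--d/2,t_++d/2]$.

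If one of these end-times were outside $[t_--d/3,t_++d/3]$, then by (a) it would be at distance at least $d/3$ from $S$. By (b), this would contradict Step 1 with $d/3$ in place of $d$. The induction is complete.

*Step 4.* Take the last $z_j$ and let $\epsilon\to0$. The end-times tend to $a_*,b_*$, the residuals tend to zero, and $j\rho\to\zeta_0$. By (H4), (H5) and compactness of trajectories [12, Chapter 2], a subsequence of the arcs converges uniformly to a trajectory on $[a_*,b_*]$, with derivatives converging weakly in $L^1$. We may assume that the components $q$ and $\theta$ converge too.

By weak lower semicontinuity of the norm and (H6), the limit belongs to $Z_r$ with $r=r_*-\zeta_0\hat r$. Its residual is zero, contrary to (2). $\square$

## 5 Characterization of negligible sets

The counterexamples use a Lipschitz variant of the classical arc-valued map without a continuous selection (cf. [1, Chapter 1]).

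Let $\|\cdot\|$ be the maximum norm in $R^2$, and let $Q$ be the boundary of $[-1,1]^2$. Put $\Lambda(0)=Q$. For $y\ne0$, let $\Lambda(y)$ consist of the points of $Q$ whose distance from $y/\|y\|$, measured along $Q$, is at most $8\max\{1-\|y\|,0\}$. Then $\Lambda$ is Lipschitz in the Hausdorff metric, and

$$\Lambda(y)=Q\ \text{ if }\|y\|\le\tfrac12,\qquad \Lambda(y)=\{y/\|y\|\}\ \text{ if }\|y\|\ge1 .$$

Put $\Lambda_\varrho(y)=\varrho\Lambda(y/\varrho)$ for $\varrho>0$, and $\Lambda_0(y)=\{0\}$. Since $\Lambda$ is constant along rays outside the unit square, $\Lambda_\varrho(y)$ is jointly Lipschitz in $(\varrho,y)$.

Fix signs $\varsigma_1,\varsigma_2$ and a number $0<\delta_1<(b_*-a_*)/2$. Put

$$E_1=\{s:|s|<\delta_1,\ a_*+\varsigma_1s\in E\},\qquad E_2=\{s:|s|<\delta_1,\ b_*+\varsigma_2s\in E\}.$$

For $h,c,y\in R^2$ and $\varrho\ge0$, define

$$Y_i(s)=\int_0^{s}\mathbf 1_{E_i},\qquad Y(h)=(Y_1(h_1),Y_2(h_2)),\qquad G(c,\varrho,y)=c+\Lambda_\varrho\big(2(Y(c)-y)\big).$$

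The multifunction $G$ is Lipschitz.

**Lemma 5.1** *Let $\varrho>0$. Suppose that, for $i=1,2$, the set $E_i$ fills at least half of $[c_i-\varrho,c_i]$ and at least half of $[c_i,c_i+\varrho]$. Then $h\notin G(c,\varrho,Y(h))$ for every $h$.*

**Proof.** Otherwise $|h_i-c_i|=\varrho$ for some $i$. The $i$th coordinate of $y=2(Y(c)-Y(h))$ then has modulus at least $\varrho$, and its sign is opposite to that of $h_i-c_i$. So $\Lambda_\varrho(y)$ consists of a single positive multiple of $y$, which cannot equal $h-c$. $\square$

Let $\Gamma:R^2\times R\rightrightarrows R^2$ be Lipschitz, with nonempty compact values and $0\in\Gamma(0,0)$. We associate with it the constraints of a problem with $n=2$. The dynamics are

$$\dot x=\big(-\varsigma_1\mathbf 1_{E\cap(a_*-\delta_1,a_*+\delta_1)}(t),\ \ \varsigma_2\mathbf 1_{E\cap(b_*-\delta_1,b_*+\delta_1)}(t)\big).$$

Let $x_*$ be the solution on $[a_*,b_*]$ with $x_*(a_*)=0$. Writing $h=(\varsigma_1(a-a_*),\varsigma_2(b-b_*))$, define $C$ by

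$$h\in\Gamma\big(x(b)-x(a)-x_*(b_*),\ x_1(a)\big).$$

Every feasible process with $\|h\|<\delta_1$ then satisfies

$$h\in\Gamma(Y(h),x_1(a)).\tag{12}$$

**Lemma 5.2** *For these constraints, and for either of the costs $g=x(a)$ and $g=-x_1(a)$, no multiplier of $x_*$ satisfies $(\mathrm v_E)$.*

**Proof.** Since $H=0$ off $E$, condition $(\mathrm v_E)$ forces $\xi=\eta=0$. The set $C$ is the graph of a Lipschitz multifunction from $(x(a),x(b))$ to $(a,b)$. Hence the state components of any limiting normal to $C$ are bounded by a constant times its time components. So the normal in (iii) vanishes, and $p(b_*)=0$. By (ii), $p$ is constant, so $p=0$. Now (iii) gives $w=0$, contrary to (i). $\square$

**Theorem 5.3** *A measurable set $E$ is negligible for the class of all problems satisfying (H1)–(H4) if and only if it is null near one end-time and thin at the other.*

**Proof.** Sufficiency is Theorem 4.1. For necessity we treat two cases.

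*Case (a): $E$ is not thin at some end-time.* By time reversal, let this be $b_*$. There are a sign $\varsigma$ and $\gamma>0$ such that $E'=E\cap\{t:\varsigma(t-b_*)>0\}$ has measure at least $\gamma\sigma$ within distance $\sigma$ of $b_*$, for all small $\sigma$.

Minimize the scalar cost $\varsigma(x(b)/\gamma-b)$ subject to $\dot x=\mathbf 1_{E'}(t)$, $a=a_*$ and $x(a)=0$. The end-time $b_*$ gives a local minimizer. Every multiplier has $p=-\varsigma w/\gamma$ and $\eta=-\varsigma w$, so $\eta\ne0$ by (i). Since $H=0$ off $E$, condition $(\mathrm v_E)$ fails.

*Case (b): $E$ is null near neither end-time.* By the density theorem, for each $k\ge1$ there are $c^k$ and $\varrho_k$ satisfying the hypothesis of Lemma 5.1, with $\|c^k\|,\varrho_k\le2^{-k}$. Let $(c(\zeta),\varrho(\zeta))$ interpolate these values affinely between the nodes $\zeta=2^{-k}$. Let it vanish for $\zeta\le0$ and be constant for $\zeta\ge\frac12$. This function is Lipschitz.

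Take $\Gamma(y,\zeta)=G(c(\zeta),\varrho(\zeta),y)$ and $g=x(a)$. Define a preference in $R^2$ by

$$\mathcal L[0]=\{r: r_1\in\{2^{-k}:k\ge1\},\ |r_2|\ge r_1\},$$

$$\mathcal L[r']=\{r:r_1=r_1',\ |r_2|>|r_2'|\}\qquad(r'\ne0).$$

Each point lies in the closure of its level set. If $r\prec r'$, then $r\neq0$ and

$$\overline{\mathcal L}[r]=\{\theta:\theta_1=r_1,\ |\theta_2|\ge|r_2|\}\subset\mathcal L[r'].$$

So the preference is closed. The normal cones to $\overline{\mathcal L}[0]$ at $(2^{-k},\pm2^{-k})$ are the lower and upper half-planes. Hence $N_{\overline{\mathcal L}[0]}(0)=R^2$, and the preference is regular at $0$.

By (12) and Lemma 5.1, no nearby feasible process has $x_1(a)=2^{-k}$. Thus $x_*$ is a local minimizer, and Lemma 5.2 shows that $E$ is not negligible. $\square$

The preference in Case (b) has a disconnected level set and violates (H6). We now turn to the smaller class (H1)–(H6), and to sets made of pulses.

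We say that $E$ is a *train of short pulses* at $t_*$ if, near $t_*$, it coincides with

$$t_*+\varsigma\bigcup_{j}(\alpha_j,\alpha_j+\ell_j),$$

where $\varsigma=\pm1$, $\alpha_j\downarrow0$, $\ell_j>0$, the gaps $\gamma_j=\alpha_{j-1}-\alpha_j-\ell_j$ are positive, and $\ell_j/\gamma_j\to0$. Such a set is thin at $t_*$. Put $L_j=\max_{i\ge j}\ell_i$.

**Theorem 5.4** *Let $E$ be a train of short pulses at $a_*$, with data $\ell_j,\gamma_j,L_j$, and at $b_*$, with data $\ell_k',\gamma_k',L_k'$. The following are equivalent.*

(A) *$E$ is negligible for the class of problems satisfying (H1)–(H6).*

(B) *$E$ is negligible for those problems in this class that have $n=2$, a linear scalar cost with the usual order, and dynamics $\dot x=f(t)$.*

(C) $\displaystyle\liminf_{j,k\to\infty}\frac{\max\{L_j,L_k'\}}{\min\{\gamma_j,\gamma_k'\}}=0$.

(D) *$E$ has common clearing scales.*

**Proof.** Theorem 4.4 gives (D)$\Rightarrow$(A), and (A)$\Rightarrow$(B) is trivial.

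For (C)$\Rightarrow$(D), choose large $j,k$ for which the quotient in (C) is small, and put $d=\min\{\gamma_j,\gamma_k'\}$. At $a_*$, let $[t_-,t_+]$ be the interval from $a_*$ to the far end of pulse $j$. Condition (a) of Definition 4.3 holds.

Let $J$ be an interval as in (b). Each pulse $i$ that meets $J$, except the outermost one, has its whole gap $\gamma_i$ inside $J$. Hence

$$|E\cap J|\le L_j+d\sup_{i\ge j}\ell_i/\gamma_i,$$

which gives (b). The same argument applies at $b_*$.

It remains to show that (B) fails when (C) fails. Choose the signs and $\delta_1$ so that $E_1,E_2\subset(0,\infty)$ are tails of the two trains, and put $U=E_1\times E_2$. There is $K\ge1$ such that, for all large $j$ and $k$,

$$\min\{\gamma_j,\gamma_k'\}\le K\max\{L_j,L_k'\},\qquad\gamma_j>K\ell_j,\qquad\gamma_k'>K\ell_k'.\tag{13}$$

*Step 1: a staircase.* Call a pair of large indices $(j,k)$ a *corner* if

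$$\max\{L_{j+1},L_{k+1}'\}\le\min\{\ell_j,\ell_k'\}.$$

Corners exist: in each train, take the last pulse whose length exceeds a given small number. At a corner, $L_j=\ell_j$ and $L'_k=\ell'_k$. Applying (13) to the pairs $(i,k)$ and $(j,i)$, we get

$$\gamma_i\le K\ell_k'\ \ (i>j),\qquad\gamma_i'\le K\ell_j\ \ (i>k).\tag{14}$$

If $L_{j+1}\ge L_{k+1}'$, replace $j$ by an index $j'>j$ with $\ell_{j'}=L_{j+1}$. Otherwise replace $k$ in the same way. The new pair is again a corner. When this is repeated, both indices tend to infinity, because $L_j$ and $L'_k$ are positive and tend to zero.

Join the centers of the corresponding rectangles of $U$. This gives a monotone staircase converging to $0$. Parametrize it as $P(\zeta)$, $0<\zeta\le\zeta_1$, where $\zeta$ is the sum of the coordinates. Put $P=0$ for $\zeta\le0$ and $P=P(\zeta_1)$ for $\zeta\ge\zeta_1$.

*Step 2: crossing the gaps.* We construct a bounded Lipschitz multifunction $\Theta(y,\zeta)$, with nonempty compact values, such that $\Theta=\{0\}$ for $\zeta\le0$ and

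$$\zeta>0,\ \ h\in\Theta(Y(h),\zeta)\quad\Longrightarrow\quad h\in U.\tag{15}$$

Enclose each crossing of a gap in a segment of the staircase, at most twice as long as the gap, with both ends in $U$. Choose these segments disjoint. Outside them, put $\Theta(y,\zeta)=\{P(\zeta)\}$.

Consider such a horizontal segment $[P_-,P_+]$, of length $l$. Its height $\tau$ is the center of a pulse $k$ of $E_2$. Put $\sigma=l/(5K)$. By (14), $\sigma<\ell_k'/2$, so $[\tau-\sigma,\tau+\sigma]\subset E_2$.

Define $\phi:Q\to R^2$ as follows. It sends the left edge of $Q$ to $P_-$ and the right edge to $P_+$. It sends the top edge, at constant speed, onto the polygonal path

$$P_-,\quad P_--(0,\sigma),\quad P_+-(0,\sigma),\quad P_+,$$

and the bottom edge onto the mirror image of this path above the segment.

Let $\vartheta(\zeta)$ increase affinely from $-1$ to $1$ along the segment, and let $\operatorname{pr}$ be the projection of $R$ onto $[-1,1]$. Put

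$$\Theta(y,\zeta)=\phi\Big(\Lambda\big(\vartheta(\zeta),\ \operatorname{pr}((y_2-Y_2(\tau))/\sigma)\big)\Big).$$

This equals $\{P_\pm\}$ at the ends of the segment. Since $\phi$ has Lipschitz constant $O(l)$, the Lipschitz constant of $\Theta$ depends only on $K$.

Suppose that $h\in\Theta(Y(h),\zeta)$ and $h\notin U$. The vertical parts of the two paths lie in $U$, so $h_2=\tau\pm\sigma$. If $h_2=\tau+\sigma$, the argument of $\Lambda$ lies on the top edge of $Q$. Then $\Theta(Y(h),\zeta)$ is a single point of height at most $\tau$, a contradiction. The other sign is excluded in the same way.

Vertical segments are treated symmetrically. The pieces fit together, and they tend to $\{0\}$ uniformly in $y$ as $\zeta\downarrow0$. So $\Theta$ has the required properties.

*Step 3: removing the remaining fixed points.* With distances taken in the maximum norm, put

$$\varrho(\zeta)=\tfrac13\inf\big\{\|c-h\|+\operatorname{dist}(c,R^2\setminus U)+|\zeta'-\zeta|:\ h\in R^2,\ \zeta'\in R,\ c\in\Theta(Y(h),\zeta')\big\}.$$

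This function is Lipschitz and vanishes for $\zeta\le0$. It is positive for $\zeta>0$ by (15), because $U$ is open and $\Theta$ is bounded with closed graph. Define

$$\Gamma(y,\zeta)=\bigcup_{c\in\Theta(y,\zeta)}G(c,\varrho(\zeta),y).$$

Then $\Gamma$ is Lipschitz with nonempty compact values, and $\Gamma(0,0)=\{0\}$.

Suppose that $\zeta>0$ and $h\in G(c,\varrho(\zeta),Y(h))$ for some $c\in\Theta(Y(h),\zeta)$. Then $\|c-h\|=\varrho(\zeta)$, so $\operatorname{dist}(c,R^2\setminus U)\ge2\varrho(\zeta)$. This contradicts Lemma 5.1.

By (12), every nearby feasible process therefore has $x_1(a)\le0$. So $x_*$ is a local minimizer of the cost $-x_1(a)$, and Lemma 5.2 shows that (B) fails. $\square$

**Example 5.5** (a) Two trains of short pulses with the same lengths and gaps satisfy (C). To see this, take $j=k$ with $\ell_j=L_j$.

(b) Condition (C) also holds if, in both trains, each pulse is short compared with both adjacent gaps. Otherwise (14) would give $\gamma_{j+1}\gamma_{k+1}'\le K^2\ell_j\ell_k'$ for arbitrarily large $j$ and $k$. This covers the pulses $(j^{-\mu},j^{-\mu}+j^{-\mu'})$ with $\mu'>\mu+1>1$, and the exponents may differ at the two ends.

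The sets in (a) and (b) are negligible for Pareto problems satisfying (H1)–(H5). By Theorem 5.3, they are not negligible for general regular preferences. The problem in Case (b) of its proof satisfies (H5), so (H6) cannot be omitted from Theorem 4.4.

(c) Let $\omega$ be any positive nondecreasing function on $(0,\infty)$. Choose a decreasing sequence $\lambda_i>0$, $i\ge0$, with

$$\lambda_i/\lambda_{i-1}\to0,\qquad \lambda_i\le2^{-i-1}\min\{1,\omega(2^{-i-2})\}.$$

For $i\ge1$, let block $i$ consist of $n_i=\lceil2^{-i}/\lambda_{i-1}\rceil$ pulses, each followed on the outside by a gap of length $\lambda_{i-1}$. Give the innermost pulse length $\lambda_i$ and the others length $\lambda_i/n_i$. Lay the even blocks end to end, accumulating at $a_*$, and the odd blocks likewise at $b_*$. Omit finitely many blocks if necessary.

In block $i$ we have $L_j=\lambda_i$ and $\gamma_j=\lambda_{i-1}$. Since the two trains use blocks of opposite parity, the quotient in (C) is always at least $1$. So $E$ is not negligible, even for scalar problems.

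On the other hand, block $i$ lies at distance at least $2^{-i-2}$ from its end-time. Hence, for small $\sigma$, the set $E$ has measure at most $\omega(\sigma)$ within distance $\sigma$ of either end-time. By (a), each of the two trains becomes negligible when it is paired with a copy of itself.

We do not know whether convexity can be dropped from Theorem 4.4. For the class (H1)–(H6), we have proved the necessity of common clearing scales only for trains of short pulses.

## References

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

[2] S. Bellaassali and A. Jourani, *Necessary optimality conditions in multiobjective dynamic optimization*, SIAM J. Control Optim., 42 (2004), pp. 2043–2061.

[3] P. Bettiol, P. Bruneau and J. Rouot, *Necessary conditions for free end-time sweeping process problems*, arXiv:2610.09750, 2026.

[4] P. Bettiol and R. B. Vinter, *Principles of Dynamic Optimization*, Springer Monographs in Mathematics, Springer, 2024.

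[5] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim., 45 (2007), pp. 2054–2064.

[6] F. H. Clarke, P. D. Loewen and R. B. Vinter, *Differential inclusions with free time*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 5 (1988), pp. 573–593.

[7] F. H. Clarke and R. B. Vinter, *Optimal multiprocesses*, SIAM J. Control Optim., 27 (1989), pp. 1072–1091.

[8] A. Ioffe, *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[9] B. T. Kien, N.-C. Wong and J.-C. Yao, *Necessary conditions for multiobjective optimal control problems with free end-time*, SIAM J. Control Optim., 47 (2008), pp. 2251–2274.

[10] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I, II*, Springer, 2006.

[11] H. J. Sussmann, *On the validity of the transversality condition for different concepts of tangent cone to a set*, in Proceedings of the 45th IEEE Conference on Decision and Control, 2006.

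[12] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[13] R. B. Vinter and H. Zheng, *Necessary conditions for free end-time measurably time dependent optimal control problems with state constraints*, Set-Valued Anal., 8 (2000), pp. 11–29.

[14] Q. J. Zhu, *Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints*, SIAM J. Control Optim., 39 (2000), pp. 97–112.
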